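# Stochastic Passivity under Gaussian Noise with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study input-state-output systems driven by Gaussian noise with a polynomially decaying spectral density, where the noise coefficients are independent of the control and vanish at the equilibrium. If the noise has a positive prediction horizon, as mollified white noise does, then a system with minimal linearization can be passive in the mean only if its linearized noise conserves a positive definite quadratic form. For minimal linear systems satisfying the strict white-noise passivity inequality, this condition is also sufficient for passivity to survive a fine mollification. If the horizon is infinite, as for fractional Brownian motion with Hurst index above $1/2$, and the noise is linear and conservative, then passivity in the mean is equivalent to pathwise passivity under an isotropy condition on the noise group. This condition holds generically for at least two noise channels and three states. For nondeterministic noise it is also necessary for the equivalence to hold for all minimal linear systems.

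**Contents**

1. Introduction
2. Input-state-output systems driven by Gaussian noise
3. A result about biased noise
4. Passivity in the mean and conservative noise
5. Results about pathwise passivity
6. Necessity of the isotropy condition
7. Wong–Zakai approximations of linear stochastic port-Hamiltonian systems

Appendix A. Young equations

Appendix B. Gaussian integrals

## 1. Introduction

A deterministic port-Hamiltonian system (PHS) that starts at a minimum of its Hamiltonian never returns more energy than it has received. Its input $u$ and output $y$ satisfy $\int_0^T\langle u,y\rangle\,dt\ge0$. For a randomly perturbed system

$$
dX_t=b(X_t,u_t)\,dt+\sum_{j=1}^k\sigma^j(X_t)\,dZ^j_t,\qquad Y_t=f(X_t,u_t),\qquad X_0=0,\tag{1.1}
$$

this inequality can be required along every path or only in expectation.

When $Z$ is a Wiener process, the version in expectation is the usual one. It underlies stochastic passivity-based control [10, 17] and stochastic dissipativity theory [14]. Both versions appear in the geometric approach of [7]. Ackermann, Kruse and Tappe [1] compare them systematically. For linear systems with storage function $\frac12\langle Qx,x\rangle$, passivity in expectation is a linear matrix inequality $\mathfrak M_Q\le0$ [1, Theorem 8.3], and for observable systems it characterizes the linear stochastic PHS [1, Corollary 9.8]. Pathwise passivity additionally requires the noise to conserve the storage function [1, Theorem 7.10]. Ackermann and Reis [2] compute the minimal solution of the matrix inequality for large systems.

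White noise is an idealization, so one would like to know how much of this theory holds for noise with memory. Trajectories are covered by the Wong–Zakai theorem [12], and stability under wide-band noise is studied in [4]. Passivity is a statement about all adapted controls at once, and does not follow from such results. We are not aware of an earlier characterization of when it persists.

The answer depends on a *prediction horizon* $T_*\in[0,\infty]$ of the noise (Definition 2.5). It is positive and finite for mollified white noise. It is infinite whenever the spectral density is not meromorphic, which includes fractional Brownian motion with Hurst index above $1/2$ and many approximations of white noise. Call matrices $A_1,\dots,A_k$ *conservative* if they are skew-symmetric for a common inner product. Under Assumptions 2.1 and 2.2 we prove the following.

- **Passivity in the mean forces conservative noise** (Theorem 4.1). If $T_*>0$ and (1.1) is passive in the mean and has a minimal linearization, then the matrices $D\sigma^j(0)$ are conservative. Neither a small noise intensity nor strong dissipation can replace this condition.

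- **Passivity in the mean collapses to pathwise passivity** (Theorems 5.4 and 6.2). Let $T_*=\infty$, and let the noise be linear and conservative. Then the two notions coincide if the group generated by the noise satisfies an isotropy condition. For nondeterministic noise, this condition describes exactly the noise matrices for which they coincide for all minimal linear systems.

- **A Wong–Zakai theorem for passivity** (Theorem 7.1). A minimal linear stochastic PHS with $\mathfrak M_Q<0$ stays passive in the mean under fine mollification of the noise if and only if its noise is conservative.

In particular, consider a minimal linear system with at least three states and two generic noise channels, and let $T_*=\infty$. It is passive in the mean if and only if it satisfies the *pathwise* criterion of [1] (Corollary 5.6). Table 1 summarizes the situation.

| Noise | Horizon | Passivity in the mean of a minimal linear system |
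|---|---|---|
| white | $0$ | follows from $\mathfrak M_Q\le0$ with $Q\ge0$ [1] |
| mollified white | $0<T_*<\infty$ | requires conservative noise; with $\mathfrak M_Q<0$ this suffices for fine mollifications |
| non-meromorphic spectrum | $\infty$ | requires conservative noise; equals pathwise passivity under the isotropy condition |

*Table 1. The three regimes.*

The proofs start from the observation that a controller may wait for a favorable history before it acts. Passivity in the mean therefore persists when a deterministic path is added to the noise. We choose this path so that it averages out the remaining randomness while retaining the energy balance. Averaging by fast group operations is the idea of dynamical decoupling [18]. The geometry we need is that of polar representations [8], and Lemma 5.3 is a version of the reduction of control systems in [15].

Some restrictions should be stated. As in [1], controls may observe the past of the noise. Our arguments use rare Gaussian fluctuations, and they do not estimate how long a controller has to wait. Noise with horizon zero, such as pure Ornstein–Uhlenbeck noise, is not covered. The collapse is proved for linear noise coefficients, although the drift and the output may be nonlinear.

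Section 2 fixes the framework and Section 3 treats biased noise. Sections 4 to 7 contain the main results, followed by examples. The appendices collect the required estimates for Young equations and Gaussian integrals.

## 2. Input-state-output systems driven by Gaussian noise

We write $\hat\varphi(\omega)=\int e^{-i\omega t}\varphi(t)\,dt$. The letter $c$ denotes positive constants that may change from line to line.

**2.1. Assumption.** The components of $Z=(Z_t)_{t\in\mathbb R}$ are independent copies of a continuous centered Gaussian process with stationary increments and $Z_0=0$. They have a spectral density $\varrho$, that is,

$$
\mathbb E\Big[\Big(\int\varphi\,dZ^j\Big)^2\Big]=\frac1{2\pi}\int|\hat\varphi(\omega)|^2\varrho(\omega)\,d\omega .
$$

The function $\varrho\ge0$ is even and locally integrable, and $\varrho(\omega)\le c|\omega|^{-\beta}$ for $|\omega|\ge1$ and some $\beta\in(0,1)$.

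White noise would correspond to $\varrho\equiv1$. We fix $\frac12<\alpha<\alpha'<\frac{1+\beta}2$ and denote the Hölder seminorm by $\|\cdot\|_\alpha$. Let $\mathcal E_T$ be the closure, in this norm, of the smooth paths $z:[0,T]\to\mathbb R^k$ with $z_0=0$. It contains all $\alpha'$-Hölder paths starting at zero. In particular, it contains almost every path of $Z$, by Lemma B.1.

**2.2. Assumption.** The maps $b:\mathbb R^d\times\mathbb R^n\to\mathbb R^d$ and $f:\mathbb R^d\times\mathbb R^n\to\mathbb R^n$ are Lipschitz continuous and are differentiable at the origin. The maps $\sigma^j:\mathbb R^d\to\mathbb R^d$ are of class $C^2$ with bounded first and second derivatives. All these maps vanish at the origin.

Both assumptions are in force throughout. We solve (1.1) pathwise as a Young equation, so the ordinary chain rule applies. For $z\in\mathcal E_T$ and $u\in L^\infty([0,T];\mathbb R^n)$, let $x$ be the solution of (1.1) with $z$ in place of $Z$, and define the supplied energy

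$$
\mathcal S_T(z,u):=\int_0^T\langle u_t,f(x_t,u_t)\rangle\,dt .
$$

Let $\mathcal A$ be the set of bounded processes that are progressively measurable for $\mathcal F_t=\sigma(Z_s:0\le s\le t)$. By Lemma A.1 and Fernique's theorem, $\mathcal S_T(Z,u)$ has moments of all orders for $u\in\mathcal A$.

**2.3. Definition.** The system (1.1) is called

1. *passive in the mean* if $\mathbb E[\mathcal S_T(Z,u)]\ge0$ for all $T>0$ and $u\in\mathcal A$;
2. *pathwise passive* if $\mathcal S_T(z,u)\ge0$ for all $T>0$, $z\in\mathcal E_T$ and $u\in L^\infty([0,T];\mathbb R^n)$.

**2.4. Remark.** Pathwise passivity implies passivity in the mean. So does stochastic passivity in the sense of [1] for any storage function with $H\ge H(0)$. When the noise has memory, it is natural to let the storage depend on the history of the noise as well. Any such storage that is nonnegative and vanishes at rest again yields passivity in the mean. Our necessary conditions therefore apply to all these notions.

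**2.5. Definition.** The *past* is the $\sigma$-algebra $\mathcal G_0=\sigma(Z_s:s\le0)$. The *prediction horizon* $T_*$ is the infimum of all $T>0$ for which there is a nonzero $\psi\in C_c^\infty(0,T)$ such that $\int\psi\,dZ^1$ is independent of the past. We set $\inf\emptyset=\infty$.

Let $W$ be a two-sided $\mathbb R^k$-valued Wiener process, and let $\phi\in C_c^\infty(0,1)$ be a probability density. *Mollified white noise* is given by

$$
Z^\varepsilon_t=\int_0^1(W_{t-\varepsilon r}-W_{-\varepsilon r})\,\phi(r)\,dr,\qquad\varepsilon>0.\tag{2.1}
$$

It satisfies Assumption 2.1 with $\varrho(\omega)=|\hat\phi(\varepsilon\omega)|^2$.

**2.6. Lemma.**

1. *If $\varrho$ does not agree almost everywhere with a function meromorphic on $\mathbb C$, then $T_*=\infty$.*
2. *The noise (2.1) satisfies $0<T_*\le\varepsilon$.*

*Proof.* (1) Suppose that $\psi\in C_c^\infty(0,T)$ is as in Definition 2.5. The covariance of $\int\psi\,dZ^1$ and $\int\psi(\cdot+s)\,dZ^1$ is an even function of $s$ that vanishes for $s\ge T$. It is also the inverse Fourier transform of the integrable function $|\hat\psi|^2\varrho$. Hence $|\hat\psi|^2\varrho$ agrees almost everywhere with an entire function. Dividing by the nonzero entire function $\hat\psi(\omega)\hat\psi(-\omega)$ shows that $\varrho$ agrees almost everywhere with a meromorphic function.

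(2) Let $q$ be the covariance function of a component of $\dot Z^\varepsilon$. The convex hull of its support is $[-\ell,\ell]$ for some $\ell\in(0,\varepsilon]$. Independence of the past means that $q*\psi$ vanishes on $(-\infty,0)$. By Titchmarsh's convolution theorem, this holds for $\psi\ne0$ exactly when $\inf\operatorname{supp}\psi\ge\ell$. Thus $T_*=\ell$. ∎

**2.7. Example.** The following noises satisfy Assumption 2.1 and have $T_*=\infty$.

1. Fractional Brownian motion with Hurst index $h\in(\frac12,1)$, where $\varrho(\omega)=c|\omega|^{1-2h}$.
2. The noise with $\varrho(\omega)=(1+\varepsilon^2\omega^2)^{-\nu}$, where $\nu>0$ is not an integer. It tends to white noise as $\varepsilon\to0$.
3. The sum of Ornstein–Uhlenbeck noise and an arbitrarily small nonzero multiple of an independent noise as in (1) or (2).

All three are *nondeterministic*, by which we mean that they satisfy Krein's condition (see [9])

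$$
\int\frac{\log\varrho(\omega)}{1+\omega^2}\,d\omega>-\infty.\tag{2.2}
$$

The linearization of (1.1) at the origin has the form

$$
dX_t=(AX_t+Bu_t)\,dt+\sum_{j=1}^kA_jX_t\,dZ^j_t,\qquad Y_t=CX_t+Du_t .\tag{2.3}
$$

We denote its transition matrix along a driving path $z$ by $\Phi^z(t,s)$.

**2.8. Definition.** Call a subspace *invariant* if it is invariant under $A,A_1,\dots,A_k$. The system (2.3) is *minimal* if no proper invariant subspace contains the range of $B$, and no nonzero invariant subspace is contained in $\ker C$. The matrices $A_1,\dots,A_k$ are *conservative* if there is $Q_0>0$ such that every $Q_0A_j$ is skew-symmetric.

The condition on $C$ is the algebraic form of observability in [1, Lemma 8.10].

**2.9. Lemma.** *Let (2.3) be minimal and $a>0$. As $z$ runs through the piecewise linear paths and $s$ through $[0,a]$, the columns of $\Phi^z(a,s)B$ span $\mathbb R^d$. So do the columns of $\Phi^z(s,0)^\top C^\top$.*

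*Proof.* The first span contains the columns of

$$
\prod_{i=1}^N\exp\Big(t_i\Big(A+\sum_j\theta_{ij}A_j\Big)\Big)B
$$

for all $N$, all real $\theta_{ij}$, and all $t_i\ge0$ with $\sum_it_i\le a$. Differentiate once in each $t_i$ at zero and compare coefficients in $\theta$. This shows that the span contains the columns of $wB$ for every product $w$ of the matrices $A,A_1,\dots,A_k$. By minimality, the span is $\mathbb R^d$. The second statement follows in the same way by transposition. ∎

## 3. A result about biased noise

The following proposition is the source of all our necessary conditions.

**3.1. Proposition.** *Let (1.1) be passive in the mean, and let $0<T<T_*$. Then*

$$
\mathbb E[\mathcal S_T(m+Z,u)]\ge0\qquad\text{for all }m\in\mathcal E_T\text{ and }u\in L^\infty([0,T];\mathbb R^n).\tag{3.1}
$$

*Proof.* Fix $u$. Let $a>0$ and $E\in\mathcal F_a$. Consider the control that equals $\mathbf 1_Eu_{t-a}$ for $t\in[a,a+T]$ and vanishes otherwise. It belongs to $\mathcal A$, and the state is still zero at time $a$. By passivity in the mean and stationarity,

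$$
\mathbb E[\mathbf 1_E\,\mathcal S_T(Z,u)]\ge0
$$

for every event $E$ determined by the increments of $Z$ on $[-a,0]$.

We may therefore replace $\mathbf 1_E$ by $\exp(\xi-\frac12\mathbb E[\xi^2])$, where $\xi=\sum_j\int\varphi_j\,dZ^j$ and $\varphi_j\in C_c^\infty(-\infty,0)$. Under this density, $Z$ has the law of $m+Z$ with $m_t=\mathbb E[\xi Z_t]$. Hence (3.1) holds whenever $\dot m^j=R\varphi_j$ for all $j$, where

$$
R\varphi(t)=\frac1{2\pi}\int e^{i\omega t}\hat\varphi(\omega)\varrho(\omega)\,d\omega .
$$

We claim that the functions $R\varphi$ with $\varphi\in C_c^\infty(-\infty,0)$ are dense in $C[0,T]$. Otherwise a nonzero signed measure $\mu$ on $[0,T]$ annihilates them. Since $R$ commutes with translations, so does every right translate of $\mu$. Choose $\delta>0$ with $T+\delta<T_*$, and choose $\chi\in C_c^\infty(0,\delta)$ such that $\psi=\mu*\chi\ne0$. Then

$$
\mathbb E\Big[\int\psi\,dZ^1\int\varphi\,dZ^1\Big]=\int\psi\,R\varphi\,dt=0\qquad\text{for all }\varphi\in C_c^\infty(-\infty,0).
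$$

Thus $\int\psi\,dZ^1$ is independent of the past. As $\psi\in C_c^\infty(0,T+\delta)$, this contradicts the definition of $T_*$.

So (3.1) holds on a dense subset of $\mathcal E_T$. Its left-hand side is continuous in $m$, by Lemma A.1 and dominated convergence. ∎

**3.2. Remark.** The proof shows that the Cameron–Martin space of $Z$ is dense in $\mathcal E_T$, so that $Z$ has full support. If $T_*=\infty$, pathwise passivity is therefore equivalent to the almost sure inequality $\mathcal S_T(Z,u)\ge0$ for all $T$ and all $u\in\mathcal A$.

## 4. Passivity in the mean and conservative noise

Let $G_0$ be the group generated by the matrices $e^{tA_j}$, where $t\in\mathbb R$ and $j=1,\dots,k$. For a Lipschitz path $m$, define $g^m$ by

$$
\dot g^m_t=\sum_j\dot m^j_tA_j\,g^m_t,\qquad g^m_0=\mathrm{Id}.\tag{4.1}
$$

Every element of $G_0$ equals $g^\kappa_1$ for some piecewise linear $\kappa\in\mathcal E_1$.

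**4.1. Theorem.** *Suppose that $T_*>0$, that (1.1) is passive in the mean, and that its linearization (2.3) is minimal. Then $A_1,\dots,A_k$ are conservative.*

*Proof.* Fix $0<a<T<T_*$.

*Step 1: linearization.* Apply (3.1) to the input $\lambda u$ and divide by $\lambda^2$. This gives (3.1) for the coefficients

$$
\lambda^{-1}b(\lambda x,\lambda v),\qquad\lambda^{-1}\sigma^j(\lambda x),\qquad\lambda^{-1}f(\lambda x,\lambda v).
$$

Their Lipschitz constants do not depend on $\lambda$. Letting $\lambda\downarrow0$ and using Lemma A.1, we obtain (3.1) for (2.3). For the rest of the proof, $\mathcal S_T$ refers to (2.3).

*Step 2: an instantaneous kick.* Let $u_1$ and $u_2$ be bounded deterministic inputs supported in $[0,a]$ and $[a,T]$, respectively. Put

$$
r(z)=\int_0^a\Phi^z(a,s)Bu_1(s)\,ds,\qquad o(z)=\int_a^T\Phi^z(t,a)^\top C^\top u_2(t)\,dt .
$$

Let $g=g^\kappa_1\in G_0$. Define $\kappa^\delta_t=\kappa_{(t-a)/\delta}$ on $[a,a+\delta]$, and extend it by constants outside this interval.

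Consider the equation driven by $z+\kappa^\delta$, and rescale $[a,a+\delta]$ to $[0,1]$. The drift matrix becomes $\delta A$, and the driver differs from $\kappa$ by a path of Hölder seminorm at most $\delta^\alpha\|z\|_\alpha$. By Lemma A.1, $\Phi^{z+\kappa^\delta}(a+\delta,a)\to g$ as $\delta\downarrow0$. Moreover, all transition matrices on $[0,T]$ are bounded by $c\exp(c\|z\|_\alpha^{1/\alpha})$, uniformly in $\delta$. Consequently,

$$
\mathcal S_T(z+\kappa^\delta,u_1\pm u_2)\longrightarrow\mathcal S_T(z,u_1)+\mathcal S_T(z,u_2)\pm o(z)^\top g\,r(z).
$$

Take $z=m+Z$ and apply (3.1) and dominated convergence. With $\Theta=\mathbb E[r(m+Z)\,o(m+Z)^\top]$, we obtain

$$
\sup_{g\in G_0}|\operatorname{tr}(g\Theta)|\le\mathbb E[\mathcal S_T(m+Z,u_1)]+\mathbb E[\mathcal S_T(m+Z,u_2)]<\infty.\tag{4.2}
$$

*Step 3: the matrices $\Theta$ span $\mathbb R^{d\times d}$.* Suppose that $\operatorname{tr}(N\Theta)=0$ for all choices of $m$, $u_1$ and $u_2$. Fix $u_1,u_2$ and put $F(z)=o(z)^\top Nr(z)$. Then $\mathbb E[F(m+Z)]=0$ for all $m\in\mathcal E_T$.

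By the Cameron–Martin formula, $\mathbb E[F(m+Z)e^\xi]=0$ for every finite linear combination $\xi$ of the values of $Z$ on $[0,T]$. These exponentials are total in the corresponding $L^2$-space, so $F(m+Z)=0$ almost surely. The function $F$ is continuous, and zero lies in the support of a centered Gaussian measure [5]. Hence $F(m)=0$ for all $m\in\mathcal E_T$.

The vectors $r(m)$ and $o(m)$ depend on the increments of $m$ on $[0,a]$ and on $[a,T]$, which can be chosen independently. By Lemma 2.9, each of the two families spans $\mathbb R^d$. Thus $N=0$.

*Step 4.* By Step 3 and (4.2), the group $G_0$ is bounded, so its closure $G$ is a compact group. Let $Q_0=\int_Gg^\top g\,dg$, with respect to Haar measure. Then $Q_0>0$ and $g^\top Q_0g=Q_0$ for all $g\in G$. Differentiating along $g=e^{tA_j}$ shows that $Q_0A_j$ is skew-symmetric. ∎

**4.2. Remark.** Suppose that a minimal system (2.3) satisfies $\mathbb E\int_0^T|Y|^2dt\le L^2\,\mathbb E\int_0^T|u|^2dt$ for all $T$ and all $u\in\mathcal A$. Replacing $D$ by $D+L\,\mathrm{Id}$ makes it passive in the mean. Hence, if $T_*>0$, the analogue of the stochastic $H^\infty$-norm of [11] is infinite unless the noise is conservative.

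## 5. Results about pathwise passivity

In this section and the next, $\sigma^j(x)=A_jx$ with conservative $A_1,\dots,A_k$. We choose coordinates in which these matrices are skew-symmetric. The closure $G$ of $G_0$ is then a compact connected subgroup of $SO(d)$. We call it the *noise group* and denote its Lie algebra by $\mathfrak g$.

Let $\Gamma$ be either $G$ or $\pm G=G\cup(-G)$. We write $\Gamma_x$ for the stabilizer of $x\in\mathbb R^d$, and $P_x$ for the orthogonal projection onto the vectors fixed by $\Gamma_x$. Thus $P_x$ is the Haar average of $\Gamma_x$.

**5.1. Definition.** The group $\Gamma$ satisfies the *isotropy condition* if, for every $x\in\mathbb R^d$, the stabilizer $\Gamma_x$ fixes no nonzero vector in the tangent space $\mathfrak gx$ of the orbit.

Since $\mathfrak gx$ is invariant under $\Gamma_x$, the condition says that $P_x\xi x=0$ for all $\xi\in\mathfrak g$ and $x\in\mathbb R^d$. If it holds for $G$, it holds for $\pm G$.

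**5.2. Example.**

1. The condition holds for $SO(d)$ with $d\ge3$, because $SO(d-1)$ fixes no nonzero vector of $\mathbb R^{d-1}$. It also holds for products of such groups acting blockwise.
2. It holds for $SO(N)$, $N\ge3$, acting on symmetric matrices by conjugation. The stabilizer of a diagonal matrix fixes only diagonal matrices, and these are orthogonal to the orbit.
3. It fails if $\mathfrak g$ has a nonzero central element $\zeta$, because $\Gamma_x$ fixes $\zeta x$. In particular, it fails for a single noise channel with $A_1\ne0$.

The next lemma expresses any motion, up to the action of $\Gamma$, as a motion in a subspace that is orthogonal to the noise.

**5.3. Lemma.** *Let $\Gamma$ satisfy the isotropy condition. There is a closed subgroup $K\subset\Gamma$ whose fixed space $V$ and Haar average $P$ have the following properties.*

1. *$P\xi v=0$ for all $\xi\in\mathfrak g$ and $v\in V$.*
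2. *For every Lipschitz path $x:[0,T]\to\mathbb R^d$ with $x_0=0$, there are a Lipschitz path $r:[0,T]\to V$ with $r_0=0$ and a measurable map $\gamma:[0,T]\to\Gamma$ such that*

$$
x_t=\gamma_tr_t\quad\text{and}\quad\dot r_t=P\gamma_t^{-1}\dot x_t\qquad\text{for almost all }t.
$$

*Proof.* We use the principal orbit theorem [6, Chapter IV]: on an open dense set all stabilizers are conjugate, and each of them acts trivially on the normal space of the orbit. Choose $v_0$ in this set and let $K=\Gamma_{v_0}$.

(1) If $v\in V$ is close to $v_0$, then $\Gamma_v$ contains $K$ and is conjugate to it, so $\Gamma_v=K$. The isotropy condition gives $P\xi v=0$. By linearity this holds on all of $V$.

(2) By (1), we have $\mathfrak gv\subset V^\perp$ for $v\in V$. Equality holds at $v_0$, because $(\mathfrak gv_0)^\perp\subset V$. Maximal rank is a Zariski open condition, so equality holds on a dense subset of $V$.

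Let $v$ belong to this subset, let $y\in\mathbb R^d$, and let $v'$ be a point of $\Gamma y$ nearest to $v$. The first-order condition is $\langle v',\xi v\rangle=0$ for all $\xi\in\mathfrak g$, so $v'\in V$. By density and compactness, for all $v\in V$ and $y\in\mathbb R^d$,

$$
\text{there is }v'\in V\cap\Gamma y\text{ with }|v-v'|=\operatorname{dist}(v,\Gamma y).\tag{5.1}
$$

Along any partition of $[0,T]$, we can thus choose successively $r_{t_i}\in V\cap\Gamma x_{t_i}$ with $|r_{t_{i+1}}-r_{t_i}|\le|x_{t_{i+1}}-x_{t_i}|$. Linear interpolation and the Arzelà–Ascoli theorem give a Lipschitz path with $r_t\in V\cap\Gamma x_t$ for all $t$.

Let $x$ and $r$ be differentiable at $t$. Choose $t_i\to t$ with $t_i\ne t$, and $h_i\in\Gamma$ with $x_{t_i}=h_ir_{t_i}$. Passing to a subsequence, we have $h_i\to h$ and $x_t=hr_t$. The point $y_i=h_i^{-1}x_t$ lies on the orbit of $r_t$, at distance $O(|t_i-t|)$ from $r_t$. This orbit is a compact submanifold, and $P$ annihilates its tangent space at $r_t$. Hence $P(y_i-r_t)=o(|t_i-t|)$. From

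$$
r_{t_i}-r_t=Ph_i^{-1}(x_{t_i}-x_t)+P(y_i-r_t)
$$

we obtain $\dot r_t=Ph^{-1}\dot x_t$. Filippov's selection lemma allows us to choose $h=\gamma_t$ measurably. ∎

We call the system *odd* if $b(-x,-v)=-b(x,v)$ and $f(-x,-v)=-f(x,v)$. Linear systems are odd.

**5.4. Theorem.** *Suppose that $T_*=\infty$ and that $\sigma^j(x)=A_jx$ with conservative $A_1,\dots,A_k$. Assume that $G$ satisfies the isotropy condition, or that the system is odd and $\pm G$ satisfies it. Then the following are equivalent:*

(i) *The system (1.1) is passive in the mean.*

(ii) *The system (1.1) is pathwise passive.*

*Proof.* Only (i) ⇒ (ii) needs proof. Let $\Gamma$ be the group in the hypothesis. By continuity, it suffices to prove $\mathcal S_T(z,u)\ge0$ for Lipschitz $z$ and bounded $u$. The corresponding state $x$ is Lipschitz. Choose $r$ and $\gamma$ by Lemma 5.3. Part (1) of that lemma gives

$$
P\gamma_t^{-1}A_jx_t=0,\qquad\text{and hence}\qquad\dot r_t=P\gamma_t^{-1}b(x_t,u_t).\tag{5.2}
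$$

*Step 1: choice of the bias.* By Carathéodory's theorem, $P$ is a finite convex combination of elements of $K$. Cycling ever faster through their inverses gives step functions $h_i:[0,T]\to K$ such that $h_i^{-1}\to P$ weakly* in $L^\infty$. Note that $h_ir=r$.

Every measurable map $[0,T]\to G$ is an $L^1$-limit of paths $g^m$ from (4.1). To see this, approximate it by a step function with values in $G_0$, and realize each jump on a short interval. We can therefore choose Lipschitz paths $m_i$ and measurable signs $\theta_i:[0,T]\to\{\pm1\}$ such that, with $g_i=g^{m_i}$ and $\gamma_i=\theta_ig_i$,

$$
\gamma_i-\gamma h_i\to0\quad\text{in }L^1.
$$

If $\Gamma=G$, we take $\theta_i\equiv1$. It follows that $\gamma_ir\to x$ in $L^1$. By (5.2),

$$
\gamma_i^{-1}b(\gamma_ir,u)-\dot r\to0\quad\text{and}\quad\gamma_i^{-1}A_j\gamma_ir\to0\qquad\text{weakly* in }L^\infty.\tag{5.3}
$$

*Step 2: the moving frame.* Let $X^i$ be the state for the noise $m_i+Z$ and the input $\theta_iu$, and put $S^i=g_i^{-1}X^i$. Using oddness where $\theta_i=-1$, we find

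$$
dS^i=\gamma_i^{-1}b(\gamma_iS^i,u)\,dt+d\Xi^i\,S^i,\qquad\Xi^i_t=\sum_j\int_0^tg_i^{-1}A_jg_i\,dZ^j,
$$

and

$$
\mathcal S_T(m_i+Z,\theta_iu)=\int_0^T\langle u,f(\gamma_iS^i,u)\rangle\,dt.\tag{5.4}
$$

Since $\Xi^i$ is skew-symmetric, $|S^i|$ is bounded by a deterministic constant independent of $i$. The integrands defining $\Xi^i$ are uniformly bounded. By Lemmas B.1 and A.1, the seminorms $\|S^i\|_\alpha$ are therefore bounded in probability.

*Step 3: convergence.* Define

$$
N^i_t=\int_0^t\big(\gamma_i^{-1}b(\gamma_ir,u)-\dot r\big)\,ds+\sum_j\int_0^t\gamma_i^{-1}A_j\gamma_ir\,dZ^j .
$$

By (5.3) and Lemma B.1, $\|N^i\|_\alpha\to0$ in probability. Skew-symmetry of $\Xi^i$ gives

$$
|S^i_t-r_t|^2=2\int_0^t\big\langle S^i-r,\gamma_i^{-1}\big(b(\gamma_iS^i,u)-b(\gamma_ir,u)\big)\big\rangle\,ds+2\int_0^t\langle S^i-r,dN^i\rangle .
$$

The first term is at most $c\int_0^t|S^i-r|^2ds$. By Young's inequality (A.1), the second tends to zero in probability, uniformly in $t$. Gronwall's lemma yields $S^i\to r$ uniformly, in probability.

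Since $\gamma_ir\to x$ in $L^1$, the uniformly bounded random variables (5.4) converge in probability to $\mathcal S_T(z,u)$. Their expectations are nonnegative by Proposition 3.1. Hence $\mathcal S_T(z,u)\ge0$. ∎

For minimal linear systems, pathwise passivity comes with a storage function that depends on the state alone, as in the pathwise notion of [1].

**5.5. Proposition.** *Let (2.3) be minimal and pathwise passive. There is a convex, $G$-invariant function $H:\mathbb R^d\to[0,\infty)$, homogeneous of degree two, such that*

$$
t\mapsto H(x_t)-\int_0^t\langle u_s,y_s\rangle\,ds
$$

*is nonincreasing for every initial state, every bounded input and every driving path in $\mathcal E_T$.*

*Proof.* Let $H(x)$ be the supremum of $-\int_0^T\langle u,y\rangle\,dt$ over all $T$, all Lipschitz driving paths and all bounded inputs, for the initial state $x$. As a supremum of affine functions, $H$ is convex. It is nonnegative, and $H(\lambda x)=\lambda^2H(x)$ for $\lambda\ne0$.

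By pathwise passivity, $H$ vanishes at zero and is finite at every state reachable from zero. The set $\{H<\infty\}$ is a subspace, so it equals $\mathbb R^d$ by Lemma 2.9. In particular, $H$ is continuous.

Concatenation of trajectories gives the monotonicity for Lipschitz driving paths, and continuity extends it to $\mathcal E_T$. The kicks from the proof of Theorem 4.1, with $u=0$, give $H(gx)\le H(x)$ for all $g\in G_0$. This implies invariance. ∎

**5.6. Corollary.** *Suppose that $T_*=\infty$ and $d\ge3$. Let (2.3) be minimal, with arbitrary matrices $A_1,\dots,A_k$ that generate a Lie algebra of dimension at least $d(d-1)/2$. Then the following are equivalent:*

(i) *The system is passive in the mean.*

(ii) *The system is pathwise passive.*

(iii) *There is $Q>0$ such that every $QA_j$ is skew-symmetric and*

$$
\begin{pmatrix}QA+A^\top Q&QB-C^\top\\B^\top Q-C&-D-D^\top\end{pmatrix}\le0.
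$$

*Proof.* The chain rule for $\frac12\langle Qx,x\rangle$ gives (iii) ⇒ (ii), and (ii) ⇒ (i) is clear.

Assume (i). By Theorem 4.1 we may take all $A_j$ skew-symmetric, and the dimension assumption then gives $G=SO(d)$. Theorem 5.4 yields (ii). The function from Proposition 5.5 is rotation invariant, so $H(x)=\frac q2|x|^2$ with $q\ge0$. Differentiating the dissipation inequality along the zero driving path gives the matrix inequality with $Q=q\,\mathrm{Id}$. If $q=0$, this inequality would force $C=0$, contrary to minimality. ∎

**5.7. Remark.** The dimension assumption is Zariski open. For $k\ge2$ it is satisfied by some tuple of skew-symmetric matrices, because $\mathfrak{so}(d)$ is generated by two elements [13]. It therefore holds generically, both among all tuples and among skew-symmetric tuples.

Condition (iii) is the criterion of [1, Theorem 7.10] for pathwise passivity of the white-noise system, whose Itô drift matrix is $A+\frac12\sum_jA_j^2$.

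## 6. Necessity of the isotropy condition

Throughout this section, $\Gamma=\pm G$.

**6.1. Lemma.** *If $\Gamma$ violates the isotropy condition, then $P_eA_je\ne0$ for some unit vector $e$ and some $j$.*

*Proof.* Let

$$
\mathfrak i=\{\xi\in\mathfrak g:P_x\xi x=0\text{ for all }x\in\mathbb R^d\}.
$$

Since $P_{gx}=gP_xg^{-1}$, this is an ideal. If $\zeta$ is central in $\mathfrak g$, then $P_x\zeta x=\zeta x$, so $\mathfrak i$ meets the center trivially. Such an ideal of a compact Lie algebra is semisimple, and by Weyl's theorem its connected Lie subgroup is compact. If all $A_j$ belonged to $\mathfrak i$, this subgroup would contain $G_0$ and hence $G$. Then $\mathfrak i=\mathfrak g$, which is the isotropy condition. ∎

**6.2. Theorem.** *Suppose that $T_*=\infty$ and that (2.2) holds. For conservative $A_1,\dots,A_k$, the following are equivalent:*

(i) *Every minimal system (2.3) with these noise matrices, and with any number of inputs, that is passive in the mean is pathwise passive.*

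(ii) *The group $\pm G$ satisfies the isotropy condition.*

*Proof.* Theorem 5.4 gives (ii) ⇒ (i). Suppose that (ii) fails. By Lemma 6.1, after renumbering, there is a unit vector $e$ with $w:=P_eA_1e\ne0$. We have

$$
\langle w,e\rangle=0,\qquad\langle A_1e,w\rangle=|w|^2.\tag{6.1}
$$

Let $A_0=ee^\top-\mathrm{Id}$, and let $\Phi_0$ be the transition matrix for the drift matrix $A_0$. Along unforced solutions,

$$
d|X_t|^2=-2|A_0X_t|^2dt.\tag{6.2}
$$

Energy is thus lost unless the state lies on the line $\mathbb Re$. We show that no history of the noise can keep it there.

On $[0,1]$, write $Z=M+\tilde Z$ with $M_t=\mathbb E[Z_t\mid\mathcal G_0]$. The innovation $\tilde Z$ is independent of the past. The increments of both processes have smaller variance than those of $Z$, so both have paths in $\mathcal E_1$.

*Step 1.* We claim that

$$
\vartheta:=\sup\big\{\mathbb E|\Phi_0^{m+\tilde Z}(1,0)x|^2:m\in\mathcal E_1,\ |x|=1\big\}<1.\tag{6.3}
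$$

Otherwise there are Lipschitz paths $m_i$ and unit initial states whose solutions satisfy $\mathbb E|X^i_1|^2\to1$. By (6.2),

$$
A_0X^i\to0\quad\text{and}\quad X^i(X^i)^\top\to ee^\top\qquad\text{in }L^2(dt\otimes\mathbb P).
$$

With $g_i=g^{m_i}$, put

$$
\Pi^i=g_i^{-1}X^i(X^i)^\top g_i,\qquad\Lambda^i=g_i^{-1}ee^\top g_i,\qquad\Xi^i_t=\sum_j\int_0^tg_i^{-1}A_jg_i\,d\tilde Z^j .
$$

The paths $\Lambda^i$ are deterministic, and $\Pi^i-\Lambda^i\to0$ in $L^2(dt\otimes\mathbb P)$.

Apply Lemmas A.1 and B.1 to $g_i^{-1}X^i$, as in the proof of Theorem 5.4. This gives $\sup_i\mathbb E\|\Pi^i\|_{\alpha'}<\infty$. Along a subsequence, $\mathbb E\Pi^i$ therefore converges uniformly to an $\alpha'$-Hölder path $\Lambda$. It follows that $\Lambda^i\to\Lambda$ in $L^2(dt)$. By interpolation, $\Pi^i\to\Lambda$ in $C^\alpha$, in probability.

Writing $[\cdot,\cdot]$ for the commutator, the equation for $\Pi^i$ gives

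$$
\Pi^i_1-\Pi^i_0=\int_0^1[d\Xi^i,\Pi^i]+O\Big(\int_0^1|A_0X^i|\,dt\Big).
$$

By (A.1), the integrals $\int_0^1[d\Xi^i,\Lambda]$ converge in probability to the constant $\Lambda_1-\Lambda_0$. They are centered Gaussian, so they converge to zero in $L^2$. The components of $\tilde Z$ are independent, and hence

$$
\int_0^1\Psi^i\,d\tilde Z^1\to0\ \text{ in }L^2,\qquad\text{where }\Psi^i=[g_i^{-1}A_1g_i,\Lambda].
$$

By Lemmas B.1 and B.2, every weak* limit point of the bounded sequence $\Psi^i$ is zero. So $\Psi^i\to0$ weakly*.

On the compact set $\{g^{-1}ee^\top g:g\in G\}$, define

$$
\mathcal X(g^{-1}ee^\top g)=g^{-1}we^\top g .
$$

This is well defined. Indeed, if $h\in G$ and $he=\pm e$, then $\pm h\in\Gamma_e$, so $hw=\pm w$ with the same sign, and $hwe^\top h^{-1}=we^\top$. By compactness, $\mathcal X$ is continuous. Thus $\mathcal X(\Lambda^i)\to\mathcal X(\Lambda)$ in $L^2(dt)$, and for the Frobenius inner product we get

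$$
\int_0^1\langle\Psi^i,\mathcal X(\Lambda^i)\rangle\,dt\to0.
$$

On the other hand, $\Psi^i-g_i^{-1}[A_1,ee^\top]g_i\to0$ in $L^2(dt)$. By (6.1), the same integral therefore converges to

$$
\big\langle[A_1,ee^\top],we^\top\big\rangle=|w|^2>0.
$$

This contradiction proves (6.3).

*Step 2.* Choose $\eta>0$ with $e^{2\eta}\vartheta<1$, and consider the minimal system

$$
A=A_0+\eta\,\mathrm{Id},\qquad B=C=\mathrm{Id},\qquad D=L\,\mathrm{Id}.\tag{6.4}
$$

Let $\mathcal G_s\supset\mathcal F_s$ be generated by all increments of $Z$ up to time $s$. By stationarity and iteration of (6.3), there is $\lambda>0$ such that

$$
\mathbb E\big[|\Phi^Z(t,s)x|^2\,\big|\,\mathcal G_s\big]\le ce^{-2\lambda(t-s)}|x|^2
$$

for all $t\ge s$ and all $\mathcal G_s$-measurable $x$. For $u\in\mathcal A$, Minkowski's inequality gives

$$
\|X_t\|_{L^2}\le c\int_0^te^{-\lambda(t-s)}\|u_s\|_{L^2}\,ds .
$$

Hence $\mathbb E\int_0^T|X|^2dt\le L^2\,\mathbb E\int_0^T|u|^2dt$ for some $L$ independent of $T$ and $u$. With this $L$, the system (6.4) is passive in the mean.

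Finally, take the zero driving path and $u=(\mathbf 1_{[0,1]}-\mathbf 1_{[T-1,T]})e$. Since $Ae=\eta e$, we have $\mathcal S_T(0,u)\to-\infty$ as $T\to\infty$. So (6.4) is not pathwise passive. ∎

## 7. Wong–Zakai approximations of linear stochastic port-Hamiltonian systems

We now drive (2.3) by the noise $Z^\varepsilon$ from (2.1). The limit as $\varepsilon\to0$ is the Stratonovich system, whose Itô drift matrix is $\hat A=A+\frac12\sum_jA_j^2$. For this system the matrix of [1] reads

$$
\mathfrak M_Q=\begin{pmatrix}Q\hat A+\hat A^\top Q+\sum_jA_j^\top QA_j&QB-C^\top\\B^\top Q-C&-D-D^\top\end{pmatrix}.
$$

If $Q>0$ and $\mathfrak M_Q\le0$, the limit is a linear stochastic PHS [1, Lemma 9.5].

**7.1. Theorem.** *Let (2.3) be minimal, and suppose that $\mathfrak M_Q<0$ for some $Q>0$. Then the following are equivalent:*

(i) *The system driven by $Z^\varepsilon$ is passive in the mean for all sufficiently small $\varepsilon>0$.*

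(ii) *The system driven by $Z^\varepsilon$ is passive in the mean for some $\varepsilon>0$.*

(iii) *The matrices $A_1,\dots,A_k$ are conservative.*

The quadratic form conserved in (iii) need not be the one given by $Q$.

*Proof.* The implication (i) ⇒ (ii) is clear, and (ii) ⇒ (iii) follows from Lemma 2.6 and Theorem 4.1.

Assume (iii), and take all $A_j$ skew-symmetric. Let $\mathcal W_s$ be generated by the increments of $W$ up to time $s$. We allow all bounded controls that are progressively measurable for this larger filtration, and extend them by zero outside $[0,T]$. Let $\Phi^\varepsilon$ and $\Phi$ be the transition matrices of the mollified and the Stratonovich system. Both have operator norm at most $e^{\|A\|(t-s)}$.

By Itô's formula, $\mathfrak M_Q<0$ implies that the Stratonovich system is exponentially mean-square stable and satisfies

$$
\mathbb E\int_0^T\langle u,Y\rangle\,dt\ge c\,\mathbb E\int_0^T|u|^2dt .
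$$

It therefore suffices to prove that the operator

$$
u\mapsto\int_0^\cdot\big(\Phi^\varepsilon(\cdot,s)-\Phi(\cdot,s)\big)Bu_s\,ds\tag{7.1}
$$

on adapted processes in $L^2([0,T]\times\Omega)$ tends to zero in norm, uniformly in $T$.

The matrix $\Phi^\varepsilon(t,s+\varepsilon)$ depends only on the increments of $W$ after time $s$. The Wong–Zakai theorem for mollifiers [12, Chapter VI, Section 7] gives convergence to the Stratonovich solution in $L^2$, uniformly on bounded time intervals. Its assumption of bounded coefficients is harmless here, since the solutions are bounded on such intervals. Thus, for every $L>0$,

$$
\sup_{\varepsilon\le t-s\le L}\mathbb E\|\Phi^\varepsilon(t,s+\varepsilon)-\Phi(t,s)\|^2\to0.\tag{7.2}
$$

*Large and small time lags.* Choose $L_0$ with $\mathbb E\|\Phi(L_0,0)\|^2\le\frac14$. For small $\varepsilon$,

$$
\mathbb E\big[\|\Phi^\varepsilon(s+L_0,s)\|^2\,\big|\,\mathcal W_s\big]\le e^{2\|A\|\varepsilon}\,\mathbb E\|\Phi^\varepsilon(s+L_0,s+\varepsilon)\|^2\le\tfrac12 .
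$$

Iterating gives conditional exponential decay, uniformly in $\varepsilon$, and the same holds for $\Phi$. The part of (7.1) with $t-s>L$ therefore has norm at most $ce^{-\lambda L}$ for some $\lambda>0$. The part with $t-s<\varepsilon$ has norm $O(\varepsilon)$.

*Intermediate time lags.* Fix $L$ and let $\varepsilon\le t-s\le L$. From (2.1),

$$
\int_s^{s+\varepsilon}|\dot Z^\varepsilon_r|\,dr\le c\operatorname{osc}(W;[s-\varepsilon,s+\varepsilon]).
$$

Factor $\Phi^\varepsilon(t,s)=\Phi^\varepsilon(t,s+\varepsilon)\Phi^\varepsilon(s+\varepsilon,s)$, and split the oscillation at time $s$. We obtain

$$
\|\Phi^\varepsilon(t,s)-\Phi(t,s)\|\le a_{t,s}+c\chi_s,
$$

where

$$
a_{t,s}=\|\Phi^\varepsilon(t,s+\varepsilon)-\Phi(t,s)\|+c\varepsilon+c\operatorname{osc}(W;[s,s+\varepsilon]),\qquad\chi_s=1\wedge\operatorname{osc}(W;[s-\varepsilon,s]).
$$

The variable $a_{t,s}$ is independent of $\mathcal W_s$, and by (7.2) it tends to zero in $L^2$, uniformly. By Minkowski's inequality, its contribution to the norm of (7.1) tends to zero.

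The variable $\chi_s$ is known to the controller at time $s$, so we treat it by duality. Let $\|\zeta\|_{L^2}=1$ and $M_s=\mathbb E[\zeta\mid\mathcal W_s]$. Since $\chi_s\le1$ and $\chi_s$ is independent of $\mathcal W_{s-\varepsilon}$,

$$
\|\chi_sM_s\|_{L^2}\le\|\chi_0\|_{L^2}+\|M_s-M_{s-\varepsilon}\|_{L^2}.
$$

Orthogonality of martingale increments gives $\int_{\mathbb R}\|M_s-M_{s-\varepsilon}\|^2_{L^2}\,ds\le\varepsilon$. Moreover, $\mathbb E[\zeta\chi_s|u_s|]=\mathbb E[M_s\chi_s|u_s|]$. Applying the Cauchy–Schwarz inequality and taking the supremum over $\zeta$, we find

$$
\Big\|\int_{t-L}^t\chi_s|u_s|\,ds\Big\|_{L^2}^2\le2\big(L\|\chi_0\|_{L^2}^2+\varepsilon\big)\int_{t-L}^t\|u_s\|_{L^2}^2\,ds .
$$

As $\|\chi_0\|_{L^2}\to0$, integration over $t$ shows that this contribution tends to zero too.

Letting first $\varepsilon\to0$ and then $L\to\infty$ proves (i). ∎

We close with examples.

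**7.2. Example.**

1. The stochastic mass-spring-damper system and the stochastic RLC circuit of [1, Example 9.13] are minimal. Unless their noise vanishes, the noise matrix has rank one. It is then not conservative, because skew-symmetric matrices have even rank. By Theorem 4.1, neither system is passive in the mean for any noise satisfying Assumption 2.1 with $T_*>0$. This holds for every nonzero noise intensity, with or without the Itô–Stratonovich correction, and after adding any feedthrough $D$.

2. Let $d=k=3$ and $dX=b(X,u)\,dt+X\times dZ$, which describes a spin in a fluctuating magnetic field. Here $G=SO(3)$. If $T_*=\infty$, then passivity in the mean and pathwise passivity coincide for all $b$ and $f$ satisfying Assumption 2.2.

3. Keep the noise from (2), and consider (6.4) for any unit vector $e$. For white noise and $\eta=0$, no nonzero solution stays on $\mathbb Re$, so (6.2) implies exponential mean-square stability. This persists for small $\eta>0$, an instance of stabilization by noise [3]. For large $L$ we then have $\mathfrak M_Q<0$ with a suitable $Q>0$.

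   By Theorem 7.1, this stochastic PHS remains passive in the mean under fine mollification. It is not pathwise passive. By Theorem 5.4, it is therefore not passive in the mean for any noise in Example 2.7, however close to white. In particular, the assumption $T_*=\infty$ in Theorem 5.4 cannot be weakened to $T_*>0$.

## Appendix A. Young equations

The statements in this appendix hold for every Hölder exponent $\alpha\in(\frac12,1)$, so also for $\alpha'$. Young's inequality reads

$$
\Big|\int_s^ty\,dz-y_s(z_t-z_s)\Big|\le c\,\|y\|_\alpha\|z\|_\alpha|t-s|^{2\alpha}.\tag{A.1}
$$

**A.1. Lemma.** *Let $v(t,x)$ be measurable in $t$ and $L$-Lipschitz in $x$, with $|v(t,0)|\le L$. Let $\sigma^j$ be as in Assumption 2.2 and $L$-Lipschitz. For every $\alpha$-Hölder path $z$, the equation*

$$
dx=v(t,x)\,dt+\sum_j\sigma^j(x)\,dz^j
$$

*has a unique $\alpha$-Hölder solution on $[0,T]$ with given $x_0$. It satisfies*

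$$
\|x\|_\infty+\|x\|_\alpha\le c(1+|x_0|)\exp\big(c\|z\|_\alpha^{1/\alpha}\big),
$$

*where $c$ depends only on $L$, $T$, $\alpha$ and the dimensions. If the driving paths converge in $C^\alpha$, and the coefficients converge pointwise within this class with $L$ fixed, then the solutions converge uniformly.*

*Proof.* Existence and uniqueness are proved in [16]. On an interval $[s,s+h]$ with $h\le1$, (A.1) gives

$$
\|x\|_\alpha\le c(1+\|z\|_\alpha)\big(1+|x_s|+h^\alpha\|x\|_\alpha\big).
$$

Choose $h$ so that $c(1+\|z\|_\alpha)h^\alpha=\frac12$. Then $h^\alpha\|x\|_\alpha\le1+|x_s|$, so $1+|x|$ at most doubles on the interval. Iterating over $\lceil T/h\rceil$ intervals proves the bound.

For the last statement, the bound makes the solutions relatively compact in the uniform norm. Along a convergent subsequence, the integrands $\sigma^j(x)$ converge uniformly and are bounded in $C^\alpha$. They therefore converge in every Hölder norm of smaller exponent. By (A.1) and dominated convergence, the limit solves the limiting equation, and uniqueness identifies it. ∎

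## Appendix B. Gaussian integrals

Let $Z'$ be a component of $Z$ or of the innovation $\tilde Z_t=Z_t-\mathbb E[Z_t\mid\mathcal G_0]$. For $\varphi\in L^\infty[0,T]$, let $I_t(\varphi)=\int_0^t\varphi\,dZ'$ be the Wiener integral. For $\alpha$-Hölder $\varphi$ it agrees with the Young integral, since both are limits of the same Riemann sums.

**B.1. Lemma.**

1. *For all $c>0$ and $q\in(0,2)$, we have $\sup_{\|\varphi\|_\infty\le1}\mathbb E\exp\big(c\|I(\varphi)\|_{\alpha'}^q\big)<\infty$.*
2. *If $\varphi_i\to0$ weakly\* in $L^\infty$, then $I_t(\varphi_i)\to0$ in $L^2$ for every $t$, and $\|I(\varphi_i)\|_\alpha\to0$ in probability.*

*Proof.* Passing to the innovation does not increase variances, so it suffices to bound them for $Z$.

(1) Let $h=t-s\le1$, $\|\varphi\|_\infty\le1$ and $\psi=\varphi\mathbf 1_{[s,t]}$. Use $|\hat\psi|\le h$ for $|\omega|\le1/h$ and Plancherel's theorem for the remaining frequencies. This gives

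$$
\mathbb E|I_t(\varphi)-I_s(\varphi)|^2\le ch^2h^{\beta-1}+ch^\beta h\le ch^{1+\beta}.
$$

Kolmogorov's criterion bounds $\mathbb E\|I(\varphi)\|_{\alpha'}$ uniformly in $\varphi$. Fernique's theorem [5] gives the claim.

(2) The Fourier transforms of $\varphi_i\mathbf 1_{[0,t]}$ tend to zero pointwise and boundedly. The frequencies $|\omega|>L$ contribute at most $cL^{-\beta}$ to the variance, uniformly in $i$. Hence $I_t(\varphi_i)\to0$ in $L^2$. The second assertion follows from (1) and the compact embedding of $C^{\alpha'}$ in $C^\alpha$. ∎

**B.2. Lemma.** *Suppose that (2.2) holds. If $\psi\in L^\infty[0,1]$ and $\int_0^1\psi\,d\tilde Z^1=0$ almost surely, then $\psi=0$.*

*Proof.* This is a standard argument of prediction theory [9]. By (2.2), there is an outer function $O$ on the upper half-plane with $|O|^2=\varrho$ on $\mathbb R$. For $\varphi\in C_c^\infty(-\infty,0)$, the function $\hat\varphi O$ belongs to the Hardy space $H^2$.

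By assumption, $\int\psi\,dZ^1$ is an $L^2$-limit of variables $\int\varphi\,dZ^1$ with such $\varphi$. Thus $\hat\psi O\in H^2$. Since $O$ is outer, $\hat\psi$ lies in the Smirnov class. It is also square integrable, so it belongs to $H^2$. By the Paley–Wiener theorem, $\psi$ is supported in $(-\infty,0]$, and hence $\psi=0$. ∎
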